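# Iterated Data Sharpening on an Unknown Manifold: The Exact Order of the Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local linear estimator and its sharpened versions when a $p$-dimensional predictor lies on an unknown $d$-dimensional $C^\infty$ manifold. The kernel is radial and compactly supported, and the regression function $m$ and the design density are sufficiently smooth. On an open dense set of interior points, $k$ passes of the smoother with bandwidth $h$ give a variance of order $1/(nh^d)$ and a leading bias $\pm h^{kq}L^km$, for a differential operator $L$. The random design adds a bias term that is negligible against the standard deviation. At points in general position, $q$ is the least even integer with $\binom{d+q}{d}>p+1$, and the exponent $kq$ is sharp. Hence the usual data sharpening estimator, whose bias has been stated to be of order $h^4$, has order $h^8$ on a plane curve with nonzero curvature, and its order increases with the ambient dimension. Some restriction on the point is necessary. Near a simple inflection point of a plane curve where $m''\ne0$, the bias stays of order $h^2$ for every $k$, which disproves the earlier formula. We also prove asymptotic normality of the studentized estimator.

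**Keywords** Data Sharpening, Bias Reduction, Local Linear Regression, Manifold, Osculating Space

## 1 Introduction

Data sharpening lowers the bias of a smoother by smoothing its residuals and adding the result to the first fit. The idea goes back to twicing [15], and was developed for local linear regression by Choi, Hall and Rousson [6]. In Euclidean space the step can be repeated. Park, Lee and Ha [11] proved that each repetition of the Nadaraya–Watson smoother gains a factor $h^2$ in bias; see also [9] and, for local polynomials, [4].

For predictors on an unknown $d$-dimensional manifold in $\mathbb R^p$, Bickel and Li [2] observed that the ordinary local linear estimator has variance of order $1/(nh^d)$. Kudo and Naito [10] sharpened this estimator once. Their main theorem states a bias of order $h^4$, with bias and variance constants that involve the manifold through its tangent space. Expansions of order $h^2$ are also available for regression on an estimated tangent space [5] and for kernel averages [1]. Bayesian methods attain the optimal rate for arbitrary smoothness, up to logarithmic factors [12, 14].

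Curvature matters for the ambient linear fit. Wu and Wu [16] analyzed the weights of locally linear embedding, which are regularized local linear weights. They found that with little regularization the limit depends on the second fundamental form, and that in some cases it is an operator of fourth order. Their analysis concerns one application of the smoother, under three specified forms of degeneracy of the local covariance matrix.

Our purpose is to find the bias and variance of the estimator of [10], and of all its iterates, in any dimension and codimension. On a curved manifold, the normal coordinates behave locally like polynomials of higher degree in the tangent coordinates. An ambient linear fit is therefore an intrinsic polynomial fit. For smooth manifolds and compactly supported kernels, this leads to the following results.

- At *regular* points, which form an open dense set, $k$ passes have leading bias $(-1)^{k+1}h^{kq}L_q^km$, provided $m$ and the design density are smooth enough. The exponent $q$ is even and at least 2. We also give the variance constant.
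- At points in general position, $q$ is the least even integer with $\binom{d+q}{d}>p+1$. For the estimator of [10] this replaces $h^4$ by $h^{2q}$, which is $h^8$ or smaller as soon as $p\ge d(d+3)/2$.
- On a curve in $\mathbb R^p$, near a simple zero of the Wronskian, the bias is of order $h^p$ for every $k$, unless an affine function matches $m$ to order $p$. For $p=2$ this gives a counterexample to Theorem 1 of [10].

The rates themselves can be reached by other estimators. Our contribution is the exact behavior of this one. The algebraic tool is the least space of de Boor and Ron [8]. Its invariance under differentiation at generic points was proved in the analytic setting by Izumi [7], and we include a proof for smooth manifolds.

Section 2 defines the estimators and Section 3 states the results. Section 4 compares them with [10] and works out examples. Section 5 concludes. The theorems are proved in Section 6, and four lemmas in the Supplementary Material.

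## 2 Model and Data Sharpening

We abbreviate local linear to LL and data sharpening to DS.

### 2.1 Model

We observe
$$Y_i=m(X_i)+v(X_i)^{1/2}\varepsilon_i,\qquad 1\le i\le n.$$
The $X_i$ are i.i.d. on a set $\mathcal X\subset\mathbb R^p$. The $\varepsilon_i$ are i.i.d. with mean 0 and variance 1, and independent of $\mathbf X=(X_1,\dots,X_n)$. We estimate $m$ at a fixed point $x\in\mathcal X$.

### 2.2 Iterated Data Sharpening

The LL estimator at $y\in\mathcal X$ is the intercept $\alpha$ that minimizes
$$\sum_{i=1}^n\{Y_i-\alpha-\beta^T(X_i-y)\}^2K\Big(\frac{X_i-y}{h}\Big).$$
If the minimizer is not unique, we take the one of least norm. Write the estimator as $\sum_is_i(y)Y_i$. Starting from $\widehat m_0=0$, put
$$\widehat m_k(y)=\widehat m_{k-1}(y)+\sum_{i=1}^ns_i(y)\{Y_i-\widehat m_{k-1}(X_i)\}.$$
Then $\widehat m_1$ is the LL estimator and $\widehat m_2$ is the DS estimator of [10]. Computing $\widehat m_k$ for a given $h$ requires no knowledge of $\mathcal X$ or of its dimension. We write
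$$\mathrm{Bias}_k(y)=E[\widehat m_k(y)\mid\mathbf X]-m(y),\qquad \sigma_k^2=\mathrm{Var}[\widehat m_k(x)\mid\mathbf X].$$

## 3 Theory

### 3.1 Assumptions

The following hold throughout, and $d\le p$ and $k$ are fixed.

1. A neighborhood of $x$ in $\mathcal X$ is the image of a $C^\infty$ embedding $\varphi$ of a ball $\Omega\subset\mathbb R^d$ centered at 0, with $\varphi(0)=x$. We choose $\varphi$ so that its Jacobian at 0 is an isometry.
2. On this neighborhood, $X_1$ has a continuous positive density $f$ with respect to Riemannian volume.
3. The functions $m$ and $v$ are continuous at $x$, and $v(x)>0$.
4. $K(y)=K_0(|y|)$, where $K_0\ge0$ is continuous and vanishes on $[1,\infty)$. We also write $K(u)=K_0(|u|)$ for $u\in\mathbb R^d$, and scale $K_0$ so that $\int_{\mathbb R^d}K=1$. The scaling does not affect the estimators.
5. $h\to0$ and $nh^d\to\infty$.

We identify a function $g$ on $\mathcal X$ with $g\circ\varphi$. Smoothness is always meant in this chart, near $x$.

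### 3.2 Notation

**Osculating polynomials.** Let $\mathcal P_i$ be the polynomials of degree at most $i$ on $\mathbb R^d$. Let $\mathcal E$ be the span of $1,\varphi_1,\dots,\varphi_p$. As $\mathcal E$ is finite dimensional, we can shrink $\Omega$ so that an element of $\mathcal E$ vanishing near 0 vanishes on $\Omega$. Let $j_z^i:\mathcal E\to\mathcal P_i$ give the Taylor polynomial of degree $i$ at $z$.

The point $x$ is of *finite type* if $j_0^i$ is injective for some $i$. Every point of a real analytic manifold is of finite type. At such a point define
$$\ell=\min\{i:j_0^i\text{ is injective}\},\qquad r=\max\{i:j_0^i\text{ is onto}\},$$
so that $1\le r\le\ell$. Let $V$ be the span of the lowest-order homogeneous Taylor terms at 0 of the nonzero elements of $\mathcal E$. This is the least space of [8]. It is spanned by homogeneous polynomials, and
$$\mathcal P_r\subset V\subset\mathcal P_\ell,\qquad \dim V=\dim\mathcal E.$$

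A point of finite type is *regular* if the rank of each $j_z^i$, $i\le\ell$, is constant for $z$ near 0. Regular points form an open dense subset of every $C^\infty$ submanifold (Lemma 1).

**The limiting smoother.** Let $P$ be a column vector of homogeneous polynomials forming a basis of $V$. Put
$$G(t)=\int P(u)P(u)^TK(u-t)\,du,\qquad \kappa(t,u)=P(t)^TG(t)^{-1}P(u)K(u-t).$$
The operator $S_Vg(t)=\int\kappa(t,u)g(u)\,du$ is local least squares on $V$ with unit bandwidth. Put $T_V=I-S_V$, and let $\kappa_k$ be the integral kernel of $I-T_V^k$.

The *equivalent kernel* is $K_V=\kappa(0,\cdot)=RK$. Here $R$ is the unique element of $V$ such that
$$\int RQK=Q(0)\quad\text{for all }Q\in V.\tag{1}$$
By uniqueness, $R$ is even. With $*$ denoting convolution, define
$$K_V^{[k]}=\sum_{j=1}^k(-1)^{j-1}\binom kjK_V^{*j},\qquad \mu_j=\int u_1^jK(u)\,du.$$

**Bias operators.** Let $\bar S_hg(y)$ be the value at $y$ of the affine function $A$ that minimizes
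$$E[\{g(X_1)-A(X_1)\}^2K((X_1-y)/h)].$$
Suppose that $x$ is regular, $j>r$, $g\in C^j$ and $f\in C^{j-r-1}$. Lemma 4 shows that, near $x$,
$$\bar S_hg=g+\sum_{i\le j}h^iL_ig+o(h^j).\tag{2}$$
Each $L_i$ is a linear differential operator of order at most $i$, and $L_i=0$ if $i\le r$ or $i$ is odd. Formula (14) constructs $L_i$. Its part of order $i$ at $x$ is given by
$$L_ig(x)=\int K_VQ\quad\text{if }g=Q+o(|z|^i)\text{ with }Q\text{ homogeneous of degree }i.\tag{3}$$

An even integer $q>r$ is *admissible* at $x$ if $f\in C^{q-r-1}$ and all $L_i$ with $i<q$ vanish identically near $x$. For smooth enough $f$, the least even integer above $r$ is always admissible.

### 3.3 Asymptotic Conditional Bias and Variance

**THEOREM 1.** Let $x$ be regular, let $q$ be admissible at $x$, and let $k\ge1$. If $m\in C^{kq}$ and $f\in C^{kq-r-1}$, then
$$\mathrm{Bias}_k(x)=(-1)^{k+1}h^{kq}L_q^km(x)+o_p(h^{kq})+O_p\Big(\frac{h^{r+1}}{\sqrt{nh^d}}\Big),\tag{4}$$
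$$\sigma_k^2=\frac{v(x)}{nh^df(x)}\int\big(K_V^{[k]}\big)^2\,(1+o_p(1)).\tag{5}$$

The last term of (4) is always $o_p(\sigma_k)$. It is $o_p(h^{kq})$ when $nh^{d+2(kq-r-1)}\to\infty$, which includes the optimal bandwidth.

We next determine $q$. Put
$$r_0=\max\Big\{i:\binom{d+i}d\le p+1\Big\},\qquad q(d,p)=\min\Big\{q\text{ even}:\binom{d+q}d>p+1\Big\}.$$
Thus $q(d,p)$ is the least even integer above $r_0$. A smooth map $\varphi:\Omega\to\mathbb R^p$ is in *general position* at $z$ if the Taylor polynomials of $1,\varphi_1,\dots,\varphi_p$ at $z$ satisfy two conditions.

- (G1) Those of degree $r_0$ span $\mathcal P_{r_0}$.
- (G2) Those of degree $r_0+1$ are linearly independent. If $r_0$ is odd, they remain so when the Taylor polynomial of the same degree of $|\varphi-\varphi(z)|^{r_0+1}$ is added.

For $d=1$, these conditions say that the Wronskian $\det(\varphi',\dots,\varphi^{(p)})$ is nonzero at $z$.

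**THEOREM 2.**

(a) Let $\varphi$ be in general position at 0, let $q=q(d,p)$, and let $f\in C^{kq-r_0-1}$. Then $x$ is regular, $r=r_0$, and $q$ is admissible. The operator $L_q^k$ has order exactly $kq$ at $x$. In particular $L_q^km(x)\ne0$ for some smooth $m$.

(b) Let $\varphi$ be any smooth map. For Lebesgue almost every polynomial map $\zeta$ of degree at most $r_0+1$, the map $\varphi+\zeta$ is in general position on an open subset of $\Omega$ of full measure.

(c) Let $\varphi$ be any smooth embedding and let $f\in C^\infty$. On an open dense set, every point is regular and has an admissible $q\le\ell+2$ such that $L_q^k$ is nonzero at that point for every $k$.

**REMARK 1.** Under the conditions of Theorem 1, the choice $h\asymp n^{-1/(2kq+d)}$ gives conditional mean squared error $O_p(n^{-2kq/(2kq+d)})$. If $L_q^km(x)\ne0$, then (4) and (5) show that no bandwidth satisfying Assumption 5 gives a better order.

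Suppose instead that $m$ is only Hölder of order $s\le kq$. Then $m$ is a polynomial in $z$ plus $O(|z|^s)$. Theorem 1 applies to the polynomial, and (9) bounds the contribution of the remainder by $O_p(h^s)$. So $h\asymp n^{-1/(2s+d)}$ gives the rate $n^{-2s/(2s+d)}$, which is optimal even for a known manifold [13].

The next theorem does not require regularity.

**THEOREM 3.** Let $x$ be of finite type and let $k\ge1$.

(a) Formula (5) holds with $\kappa_k(0,\cdot)$ in place of $K_V^{[k]}$. If $m\in C^{r+1}$, choose $e\in\mathcal E$ with $m-e=Q+o(|z|^{r+1})$, where $Q$ is homogeneous of degree $r+1$. Then, uniformly for $t$ in bounded sets,
$$\mathrm{Bias}_k(\varphi(ht))=-h^{r+1}T_V^kQ(t)+o_p(h^{r+1}).\tag{6}$$

(b) Let $d=1$ and $p\ge2$, and let 0 be a simple zero of $\det(\varphi',\dots,\varphi^{(p)})$. Then $r=p-1$. If $m\in C^p$ and $Q\ne0$, then for every $k$ there are $t\in\mathbb R$ and $c\ne0$ such that
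$$\mathrm{Bias}_k(\varphi(ht))=c\,h^p(1+o_p(1)).$$

(c) In the setting of (b) with $p=2$, let $m''$ be the second derivative in arc length, and put $b=(\mu_6-\mu_4^2/\mu_2)/(\mu_4-\mu_2^2)>0$. At the inflection point itself,
$$\mathrm{Bias}_2(x)=\frac{h^2}2\,\mu_2\,m''(x)\int\frac{9u^2}{b+9u^2}K(u)\,du+o_p(h^2).\tag{7}$$

**REMARK 2.** Consider a curve in $\mathbb R^p$ whose Wronskian has only simple zeros. Theorems 1–3 cover all its interior points. Away from the zeros the bias exponent is $k(2\lfloor p/2\rfloor+2)$. Within distance $O(h)$ of a zero, the worst-case exponent is $p$ for every $k$.

### 3.4 Asymptotic Normality

Write $\widehat m_k(x)=\sum_iw_iY_i$, and define $\widehat\sigma_k^2=\sum_iw_i^2\{Y_i-\widehat m_k(x)\}^2$.

**THEOREM 4.** At every point of finite type, $\widehat\sigma_k/\sigma_k\to1$ in probability and
$$\frac{\widehat m_k(x)-m(x)-\mathrm{Bias}_k(x)}{\widehat\sigma_k}\xrightarrow{D}N(0,1).$$
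If the conditions of Theorem 1 hold and $nh^{d+2kq}=O(1)$, then $\mathrm{Bias}_k(x)$ may be replaced by $(-1)^{k+1}h^{kq}L_q^km(x)$.

**REMARK 3.** Under the conditions of Theorem 1 and $nh^{d+2kq}\to0$, the interval $\widehat m_k(x)\pm z_{\alpha/2}\widehat\sigma_k$ has asymptotic coverage $1-\alpha$, where $z_{\alpha/2}$ is the upper normal quantile. For $k\ge2$ one may use the bandwidth order $n^{-1/(2(k-1)q+d)}$ of the preceding iterate, in the spirit of [3]. This supplies the pointwise interval left for future work in [10], without estimating a chart. Only two moments of the errors are needed, where [10] assumes four.

## 4 Theoretical Comparison

### 4.1 The Earlier Formula

Lemma 1 in the supplement of [10] inverts a $p\times p$ matrix $A_3(x)$, the limit of the rescaled local second moments of $X_1-x$. This matrix has rank $d$, so it is singular whenever $d<p$. The same inversion underlies the constants in the appendix of [2]. The directions lost in this limit are those that enlarge $\mathcal P_1$ to $V$.

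The conclusion of [10] fails as well. Take the curve $\{(z^3,z):|z|<1\}$, which extends the curve studied there. Let $x=(0,0)$, and let $m$ be bounded, smooth and equal to $x_2^2$ near $x$. Take a smooth positive design density, $v=1$, and a smooth compactly supported radial kernel. Parametrize the curve by signed distance from $x$.

The assumptions of [10] then hold; the expectations in its tail conditions vanish for small $h$. Its Theorem 1 gives bias $O_p(h^4)$. However, the Wronskian $-6z$ has a simple zero at $x$, so by (7) the bias is of exact order $h^2$.

### 4.2 Dependence on the Ambient Dimension

At points in general position, Theorems 1 and 2 give the following orders for the DS estimator $\widehat m_2$.

| Order of bias | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $h^4$ | $p=1$ | $2\le p\le4$ | $3\le p\le8$ |
| $h^8$ | $p=2,3$ | $5\le p\le13$ | $9\le p\le33$ |
| $h^{12}$ | $p=4,5$ | $14\le p\le26$ | $34\le p\le82$ |

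For fixed $d$, we have $q(d,p)\sim(d!\,p)^{1/d}$ as $p\to\infty$.

### 4.3 The Second-Order Operator

Curvature also changes the constants when the order is $h^4$. Let $\mathcal A$ be the space of shape operators of $\mathcal X$ at $x$, over all normal vectors. Let $\Pi$ be the orthogonal projection onto $\mathcal A$ in the trace inner product. Put $\tau=\mathrm{tr}(\Pi I)$, and let $\nabla^2$ be the Riemannian Hessian.

**PROPOSITION 1.** At a regular point with $\ell\le3$,
$$L_2g=\frac c2\,\mathrm{tr}\{(I-\Pi I)\nabla^2g\},\qquad c=\frac{\mu_2}{1+\frac\tau2(1-3\mu_2^2/\mu_4)}.$$
If the mean curvature vanishes there, then $K_V=K$ and $L_2=\frac12\mu_2\Delta$.

For a flat manifold we recover the bias constant $-\frac14\mu_2^2\Delta^2m$ and the variance constant $\int(2K-K*K)^2$ of [10]. For one pass of the smoother, Proposition 1 and the fourth-order operator below are counterparts of findings in [16].

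### 4.4 The Circle

On the unit circle $V=\mathcal P_2$, $q=4$, and
$$K_V(u)=\frac{\mu_4-\mu_2u^2}{\mu_4-\mu_2^2}K(u).$$
For a uniform design, symmetry forces $L_4$ to have constant coefficients and only even derivatives in the angle $\theta$. It annihilates $1$ and $\cos\theta$, so (3) gives
$$L_4=\gamma(\partial_\theta^4+\partial_\theta^2),\qquad \gamma=\frac{\mu_4^2-\mu_2\mu_6}{24(\mu_4-\mu_2^2)}\ne0.$$
For $m\in C^8$, the leading bias of the DS estimator is therefore $-\gamma^2h^8(\partial_\theta^4+\partial_\theta^2)^2m$. Its variance constant is $\int(2K_V-K_V*K_V)^2$.

## 5 Conclusion

At regular points, each pass of the ambient LL smoother multiplies the bias by a factor of order $h^q$. In general position, $q$ is determined by $d$ and $p$ and grows with $p$. Near a simple zero of the Wronskian of a curve, further passes do not improve the order.

Our assumptions on the manifold and on the support of the kernel are stronger than those of [10]. Those on the errors and on the smoothness of the kernel are weaker. The results are asymptotic, with constants depending on $k$ and $p$. We have not treated boundary points, Gaussian kernels, predictors lying only near the manifold, or data-based bandwidths. At a nonregular point where the coefficient in (6) vanishes, we do not identify the next term.

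## 6 Proof

We first state the lemmas. Let $\mathcal B_\rho$ be the closed ball of radius $\rho$ about 0 in $\mathbb R^d$. For the observations in $\varphi(\Omega)$, put
$$Z_i=h^{-1}\varphi^{-1}(X_i),\qquad \widehat\mu=\frac1{nh^df(x)}\sum_i\delta_{Z_i},\qquad m_h(u)=m(\varphi(hu)).$$
Let $\widehat S$ and $\bar S$ be the empirical and population LL smoothers, acting on functions of the rescaled variable $u=z/h$. Thus $\bar S$ is $\bar S_h$ in that variable. Put $\widehat T=I-\widehat S$ and $\bar T=I-\bar S$. The recursion in Section 2.2 gives
$$\mathrm{Bias}_k(\varphi(ht))=-\widehat T^km_h(t).\tag{8}$$

**LEMMA 1.** Regular points form an open dense set. At a regular point, $V$ is invariant under translations.

**LEMMA 2.** Let $x$ be of finite type and fix $\rho$. With probability tending to one, for all $t\in\mathcal B_\rho$,
$$\widehat m_k(\varphi(ht))=\frac1{nh^df(x)}\sum_i\widehat\kappa_k(t,Z_i)Y_i,$$
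where $\widehat\kappa_k$ is the kernel of $I-\widehat T^k$ with respect to $\widehat\mu$. This kernel vanishes for $|u-t|>2k$ and converges to $\kappa_k$ locally uniformly, in probability. Moreover:

(i) On $\mathcal B_\rho$, both $\widehat T$ (with probability tending to one) and $\bar T$ annihilate $e(h\,\cdot)$ for all $e\in\mathcal E$. Uniformly in $g$,
$$\sup_{\mathcal B_\rho}|\widehat T^kg|\le O_p(1)\sup_{\mathcal B_{\rho+2k}}|g|,\tag{9}$$
and the same bound holds for $\bar T$ with $O(1)$.

(ii) If $g_h\to g$ locally uniformly and $g$ is continuous, then $\widehat T^kg_h\to T_V^kg$ locally uniformly, in probability.

(iii) $nh^d\sigma_k^2\to v(x)f(x)^{-1}\int\kappa_k(0,u)^2du>0$ in probability.

**LEMMA 3.** Let $x$ be of finite type. If the $g_h$ are nonrandom, measurable and uniformly bounded on $\mathcal B_{2k}$, then
$$\widehat T^kg_h(0)-\bar T^kg_h(0)=O_p((nh^d)^{-1/2}).$$

**LEMMA 4.** Let $x$ be regular, $j>r$ and $f\in C^{j-r-1}$.

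(i) Statements (2) and (3) hold, and the coefficients of $L_i$ are $C^{j-i}$.

(ii) Let $q\le j$ be admissible, and let $g(z,\eta)$ be $C^j$ near $(0,0)$. Then there is a $C^{j-q}$ function $\widetilde H$ near the origin such that
$$\{(\bar S_h-I)g(\cdot,\eta)\}(z)=h^q\widetilde H(z,h,\eta),\qquad \widetilde H(z,0,\eta)=\{L_qg(\cdot,\eta)\}(z).$$

### 6.1 Proof of Theorem 1

We claim that for $0\le i\le k$ there is a function $M_i(z,h)$, of class $C^{q(k-i)}$ near $(0,0)$, such that
$$(\bar S_h-I)^im=h^{qi}M_i(\cdot,h),\qquad M_i(\cdot,0)=L_q^im.$$
Take $M_0=m$. Given $M_i$ with $i<k$, apply Lemma 4(ii) with $g=M_i$ and $j=q(k-i)$, and put $M_{i+1}(z,h)=\widetilde H(z,h,h)$. This proves the claim. Since $M_k$ is continuous,
$$\bar T^km_h(0)=(-1)^kh^{kq}\{L_q^km(x)+o(1)\}.$$

Choose $e\in\mathcal E$ with the same Taylor polynomial of degree $r$ as $m$. As $m\in C^{r+1}$, the functions $g_h=h^{-r-1}\{m_h-e(h\,\cdot)\}$ are uniformly bounded on $\mathcal B_{2k}$. Lemmas 2(i) and 3 give
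$$\widehat T^km_h(0)-\bar T^km_h(0)=O_p(h^{r+1}(nh^d)^{-1/2}).$$
Together with (8), this proves (4).

By Lemma 1, $S_V$ commutes with translations, so $\kappa(t,u)=K_V(u-t)$. Expanding $I-(I-S_V)^k$ gives $\kappa_k(0,\cdot)=K_V^{[k]}$. Now (5) follows from Lemma 2(iii). □

### 6.2 Proof of Theorem 2

We use the inequality
$$\int K_V\,|u|^2R=\int K\,|u|^2R^2>0.\tag{10}$$

(a) By (G1), $j_z^i$ is onto for $i\le r_0$. By (G2), $j_z^{r_0+1}$ is injective. Both properties persist for $z$ near 0, so $x$ is regular and $\ell\le r_0+1$. A dimension count shows that $j_0^{r_0+1}$ is not onto. Hence $r=r_0$, and $q$ is admissible.

Suppose that all moments of $K_V$ of degree $q$ vanish. Those of degrees $1,\dots,r$ vanish by (1), and those of odd degree vanish by symmetry. So all moments of degrees $1,\dots,q$ vanish.

By (10), $|u|^2R$ then has degree above $q$. Since $R$ and $q$ are even, $\deg R\ge q$. But $\deg R\le r+1\le q$, so $r$ is odd and $\deg R=q=r+1$.

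Now $R$ belongs to $\mathcal P_q$ and represents evaluation at 0 on all of $\mathcal P_q$. Such a polynomial is unique, so it is invariant under orthogonal maps. Its top term is therefore a nonzero multiple of $|u|^q$. This term lies in $V$, because $V$ is spanned by homogeneous polynomials. Thus some $e\in\mathcal E$ equals $|z|^q+O(|z|^{q+1})$, which contradicts (G2).

By (3), $L_q$ has order exactly $q$ at $x$. Principal symbols multiply under composition, so $L_q^k$ has order exactly $kq$.

(b) Conditions (G1) and (G2) say that two matrices have full rank. Their entries are polynomials in the derivatives of $\varphi$ at $z$ of order at most $r_0+1$. So general position is the nonvanishing of one polynomial $\Phi$ in these derivatives, namely the product of the two sums of squared maximal minors.

To see that $\Phi\not\equiv0$, take as components of $\varphi$ all monomials of degrees $1,\dots,r_0$, together with $p+1-\binom{d+r_0}d$ distinct monomials of degree $r_0+1$ other than $z_1^{r_0+1}$. There are enough of these by the definition of $r_0$. This map is in general position at 0, because for odd $r_0$ the polynomial $|z|^{r_0+1}$ contains $z_1^{r_0+1}$.

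For fixed $z$, the derivatives of $\varphi+\zeta$ at $z$ up to order $r_0+1$ are an affine bijective function of $\zeta$. Hence $\Phi\ne0$ for almost every $\zeta$. Fubini's theorem gives full measure in $z$ for almost every $\zeta$, and continuity gives openness.

(c) By Lemma 1, every nonempty open set contains a connected open set $O$ of regular points. By (10), at a point of $O$ some moment of $K_V$ of degree between 2 and $\ell+2$ is nonzero. By (3), some $L_i$ with $i\le\ell+2$ is then not identically zero on $O$.

Let $q$ be the least such index. It is admissible throughout $O$. The highest-order part of $L_q$ on $O$ is nonzero on a nonempty open subset, and there every power of $L_q$ is nonzero. The union of these subsets is open and dense. □

### 6.3 Proof of Theorem 3

(a) The variance is given by Lemma 2(iii). The functions $h^{-r-1}\{m_h-e(h\,\cdot)\}$ converge to $Q$ locally uniformly. So (6) follows from (8) and Lemma 2(i)–(ii).

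(b) The determinant is the Wronskian of $1,\varphi_1,\dots,\varphi_p$. Choose a basis of their span with distinct vanishing orders $a_0<\dots<a_p$. The Wronskian vanishes to order $\sum_i(a_i-i)$. A simple zero therefore means that the orders are $0,1,\dots,p-1,p+1$. Hence
$$V=\mathcal P_{p-1}\oplus\mathbb Ru^{p+1},\qquad r=p-1.$$
By (6), it suffices to show that $T_V^ku^p$ is not identically zero. We examine it for large $t$.

Let $\pi_j$ be the monic orthogonal polynomials for $K$. Put $N_j=\int\pi_j^2K$ and $b=N_{p+1}/N_p$. Each $\pi_j$ has the parity of $j$, and
$$\pi_{j+1}(w)=w\pi_j(w)-(N_j/N_{j-1})\pi_{j-1}(w).$$
Thus $\pi_j(0)\ne0$ exactly when $j$ is even, and $\pi_{p+2}(0)=-b\pi_p(0)$.

For $t\ne0$, put $\epsilon=1/\{(p+1)t\}$. In the variable $w=u-t$, the space $V$ is $\mathcal P_{p-1}\oplus\mathbb R(\pi_p+\epsilon\pi_{p+1})$. The residual of $\pi_{p+1}$ after projection onto this space is $(\pi_{p+1}-\epsilon b\pi_p)/(1+\epsilon^2b)$. With $g_j(t)=N_j^{-1}\int g(t+w)\pi_j(w)K(w)\,dw$, we obtain
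$$T_Vg(t)=\Big\{g(t)-\sum_{j\le p+1}g_j(t)\pi_j(0)\Big\}+\{g_{p+1}(t)-\epsilon g_p(t)\}\frac{\pi_{p+1}(0)-\epsilon b\pi_p(0)}{1+\epsilon^2b}.\tag{11}$$

Suppose that for large $t$ the function $g$ is a convergent Laurent series $t^a+O(t^{a-1})$, with $a$ an integer. By (11), $T_Vg$ is again a convergent Laurent series for large $t$. Taylor expansion in $w$ gives
$$g_j(t)=\binom ajt^{a-j}+O(t^{a-j-1}).$$
It also shows that the first brace in (11) is $\binom a{p+2}\pi_{p+2}(0)t^{a-p-2}+O(t^{a-p-3})$. Put
$$C_a=\binom ap\frac{a-p-1}{p+1}.$$
Then $g_{p+1}-\epsilon g_p=C_at^{a-p-1}+O(t^{a-p-2})$ and $\binom a{p+2}=C_a\frac{a-p}{p+2}$. Therefore
$$T_Vg(t)=\begin{cases}C_a\pi_{p+1}(0)\,t^{a-p-1}+O(t^{a-p-2}),&p\text{ odd},\\[4pt] C_a\pi_{p+2}(0)\Big(\dfrac{a-p}{p+2}+\dfrac1{p+1}\Big)t^{a-p-2}+O(t^{a-p-3}),&p\text{ even}.\end{cases}$$

The factor in parentheses is nonzero for integer $a$, since $(p+2)/(p+1)$ is not an integer. Also $C_a\ne0$ if $a=p$ or $a<0$. Starting from $g(u)=u^p$, all later exponents are negative. By induction, $T_V^ku^p$ has a nonzero leading term for every $k$.

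(c) Use arc length as the chart. Then $\varphi''(0)=0$, so $Q=\frac12m''(x)u^2$. The ratio $N_3/N_2$ is the stated value of $b$. For $g(u)=u^2$, formula (11) and continuity at 0 give
$$T_Vu^2(t)=-\frac{\mu_2b}{b+9t^2}.$$
The only even elements of $V$ are the constants, so $K_V=K$. Hence
$$T_V^2u^2(0)=-\mu_2\int\frac{9u^2}{b+9u^2}K(u)\,du,$$
and (7) follows from (6). □

### 6.4 Proof of Theorem 4

Put $a_i=w_i^2v(X_i)/\sigma_k^2$. These numbers depend only on $\mathbf X$ and sum to one. Lemma 2 gives $\max_ia_i=O_p((nh^d)^{-1})$. For $\eta>0$, the conditional Lindeberg sum is at most
$$E\big[\varepsilon_1^2\,1(\varepsilon_1^2>\eta/\max_ia_i)\mid\mathbf X\big],$$
which tends to zero in probability. This proves normality with $\sigma_k$ in the denominator.

Truncating $\varepsilon_i^2$ and applying Chebyshev's inequality conditionally on $\mathbf X$ gives $\sum_ia_i\varepsilon_i^2\to1$ in probability. By (8), (9) and the continuity of $m$ at $x$, the estimator $\widehat m_k(x)$ is consistent. The triangle inequality now gives
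$$\Big|\frac{\widehat\sigma_k}{\sigma_k}-\Big(\sum_ia_i\varepsilon_i^2\Big)^{1/2}\Big|\le\max_{i:w_i\ne0}\frac{|m(X_i)-\widehat m_k(x)|}{v(X_i)^{1/2}}=o_p(1).$$
Hence $\widehat\sigma_k/\sigma_k\to1$. Finally, if $nh^{d+2kq}=O(1)$, both remainders in (4) are $o_p(\sigma_k)$. □

### 6.5 Proof of Proposition 1

Subtract from $g$ the affine function $g(x)+\langle\mathrm{grad}\,g(x),y-x\rangle$. This function is annihilated by $L_2$, and its Riemannian Hessian at $x$ is zero. The difference has a critical point at $x$, so (3) gives
$$L_2g=\tfrac12\mathrm{tr}(M\nabla^2g),\qquad M=\int uu^TK_V.$$

The quadratic part of $V$ is $\{u^TAu:A\in\mathcal A\}$. As $R$ is even and $\ell\le3$, we have $R=\alpha+u^TAu$ with $A\in\mathcal A$. Put $\nu=\mu_4/3$. Radial symmetry gives
$$M=cI+2\nu A,\qquad c=\alpha\mu_2+\nu\,\mathrm{tr}A.$$
By (1), $\Pi M=0$ and $\alpha+\mu_2\,\mathrm{tr}A=1$. The first equation gives $A=-c\,\Pi I/(2\nu)$, so $M=c(I-\Pi I)$. The second then gives
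$$c\{1+\tfrac\tau2(1-\mu_2^2/\nu)\}=\mu_2.$$
Zero mean curvature means $\Pi I=0$, in which case $A=0$ and $R=1$. □

## References

[1] Bae, E. and Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.

[2] Bickel, P. J. and Li, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes–Monograph Series*, **54**, 177–186.

[3] Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *Journal of the American Statistical Association*, **113**, 767–779.

[4] Chen, H., Braun, W. J. and Shi, X. (2025). Iterated data sharpening. *Journal of Computational and Graphical Statistics*.

[5] Cheng, M.-Y. and Wu, H.-T. (2013). Local linear regression on manifolds and its geometric interpretation. *Journal of the American Statistical Association*, **108**, 1421–1434.

[6] Choi, E., Hall, P. and Rousson, V. (2000). Data sharpening methods for bias reduction in nonparametric regression. *The Annals of Statistics*, **28**, 1339–1355.

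[7] Izumi, S. (2011). Spaces of polynomial functions of bounded degrees on an embedded manifold and their duals. arXiv:1102.2813.

[8] de Boor, C. and Ron, A. (1990). On multivariate polynomial interpolation. *Constructive Approximation*, **6**, 287–302.

[9] Di Marzio, M. and Taylor, C. C. (2008). On boosting kernel regression. *Journal of Statistical Planning and Inference*, **138**, 2483–2498.

[10] Kudo, M. and Naito, K. Data sharpening on unknown manifold. Manuscript with supplementary material, Shimane University.

[11] Park, B. U., Lee, Y. K. and Ha, S. (2009). $L_2$ boosting in kernel regression. *Bernoulli*, **15**, 599–613.

[12] Rosa, P. and Rousseau, J. (2024). Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.

[13] Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics*, **8**, 1348–1360.

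[14] Tang, T., Wu, N., Cheng, X. and Dunson, D. (2024). Adaptive Bayesian regression on data with low intrinsic dimensionality. arXiv:2407.09286.

[15] Tukey, J. W. (1977). *Exploratory Data Analysis*. Addison-Wesley.

[16] Wu, H.-T. and Wu, N. (2018). Think globally, fit locally under the manifold setup: asymptotic analysis of locally linear embedding. *The Annals of Statistics*, **46**, 3805–3837.

## SUPPLEMENTARY MATERIAL

### Proof of Lemma 1

The argument is a smooth version of the prolongation argument in [7, Theorem 4.5]. Let $z\mapsto e_z\in\mathcal E$ be smooth, and suppose that
$$\Theta(z,w):=e_z(z+w)=Q_z(w)+O(|w|^{i+1}),$$
where $Q_z$ is homogeneous of degree $i\ge1$, possibly zero. Then $\partial\Theta/\partial z_l=O(|w|^i)$. By the chain rule, the element $\partial e_z/\partial z_l$ of $\mathcal E$ satisfies
$$\frac{\partial e_z}{\partial z_l}(z+w)=\frac{\partial\Theta}{\partial z_l}-\frac{\partial\Theta}{\partial w_l}=-\frac{\partial Q_z}{\partial w_l}(w)+O(|w|^i).\tag{12}$$

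Let $x$ be regular. Then the kernels of $j_z^{i-1}$ form a smooth vector bundle near 0. So every homogeneous element of $V$ of degree $i\ge1$ occurs as $Q_0$ for some such family. By (12), its partial derivatives belong to $V$. Taylor's formula then shows that $V$ is translation invariant.

Openness of the set of regular points is immediate from the definition. For density, recall that rank is lower semicontinuous. Hence any nonempty open subset of $\Omega$ contains a ball on which the ranks of $j_z^0,\dots,j_z^{p+1}$ are constant. These ranks are nondecreasing and lie between 1 and $p+1$. So for some $i$ we have $\mathcal N_z:=\ker j_z^i=\ker j_z^{i+1}$ throughout the ball.

By (12), derivatives of smooth sections of $\mathcal N_z$ are again sections of $\mathcal N_z$. Hence $\mathcal N_z$ does not depend on $z$, and its elements vanish on the ball. Thus $j_z^i$ is injective on the restriction of $\mathcal E$ to the ball, and all points of the ball are regular. □

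### Proof of Lemma 2

Choose a basis $(e_a)$ of $\mathcal E$ whose lowest-order terms are the components $P_a$ of $P$, and let $\delta_a=\deg P_a$. Put
$$\psi_h(u)=\big(h^{-\delta_a}e_a(hu)\big)_a,\qquad W_h(t,u)=K\Big(\frac{\varphi(hu)-\varphi(ht)}h\Big).$$
Locally uniformly, $\psi_h\to P$ and $W_h(t,u)\to K(u-t)$. For bounded $t$ and small $h$, an observation has positive weight at $\varphi(ht)$ only if $|Z_i-t|\le2$.

The measure $\bar\mu=E\widehat\mu$ has a density that tends to 1 locally uniformly. For bounded $g$ supported in a fixed ball,
$$\mathrm{Var}\int g\,d\widehat\mu\le\frac{C\sup|g|^2}{nh^d}.$$
So $\int g\,d\widehat\mu\to\int g\,du$ in probability, and every fixed ball has $\widehat\mu$-measure $O_p(1)$.

Let $g(\theta,u)$ be continuous, and let $\widehat g\to g$ locally uniformly in probability. Suppose that for bounded $\theta$ both vanish for $u$ outside a fixed ball. Approximating $g(\theta,\cdot)$ by a finite net in $\theta$ gives
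$$\int\widehat g(\theta,u)\,\widehat\mu(du)\to\int g(\theta,u)\,du\quad\text{locally uniformly in }\theta,\text{ in probability.}\tag{13}$$

By (13),
$$\widehat G(t)=\int\psi_h\psi_h^TW_h(t,\cdot)\,d\widehat\mu\to G(t).$$
The matrix $G(t)$ is continuous in $t$. It is positive definite, because $K$ is positive on an open set and the $P_a$ are linearly independent polynomials. So, with probability tending to one, $\widehat G(t)^{-1}$ exists and is bounded on any given ball.

On this event all least squares solutions define the same element of $\mathcal E$, and the LL intercept is its value at $ht$. Hence $\widehat S$ has the kernel
$$\widehat\kappa(t,u)=\psi_h(t)^T\widehat G(t)^{-1}\psi_h(u)W_h(t,u)$$
with respect to $\widehat\mu$, and $\widehat\kappa\to\kappa$. The same argument applies to $\bar S$, with $\bar\mu$ in place of $\widehat\mu$.

Repeated use of (13) gives convergence of the kernel of each $\widehat S^j$, and hence of $\widehat\kappa_k$. The formula for $\widehat m_k$ follows from the recursion in Section 2.2, since $\sum_{j<k}\widehat T^j\widehat S=I-\widehat T^k$.

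Part (i) holds because least squares reproduces $\mathcal E$ and the kernels are bounded. Part (ii) follows from (13). For (iii), apply (13) to
$$nh^df(x)\sigma_k^2=\int\widehat\kappa_k(0,u)^2v(\varphi(hu))\,\widehat\mu(du).$$
The limit is positive because $T_V1=0$ implies $\int\kappa_k(0,u)\,du=1$. □

### Proof of Lemma 3

We have
$$\widehat T^k-\bar T^k=-\sum_{j=0}^{k-1}\widehat T^{k-1-j}(\widehat S-\bar S)\bar T^j.$$
Fix $j$, and put $l=k-1-j$ and $g=\bar T^jg_h$. By Lemma 2(i), $g$ is nonrandom and uniformly bounded on $\mathcal B_{2l+2}$.

For $t\in\mathcal B_{2l}$, let $\beta(t)$ be the population least squares coefficient of $g$ in the basis $\psi_h$. It is uniformly bounded. Then
$$\Delta(t):=(\widehat S-\bar S)g(t)=\psi_h(t)^T\widehat G(t)^{-1}\xi(t),$$
where
$$\xi(t)=\int\psi_h(u)\{g(u)-\psi_h(u)^T\beta(t)\}W_h(t,u)\,\widehat\mu(du).$$
For fixed $t$, the population normal equations show that $\xi(t)$ is a sum of $n$ independent centered terms. The integrand is bounded, so $E|\xi(t)|\le C(nh^d)^{-1/2}$.

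Conditionally on $Z_i=t$, one of these terms is $O((nh^d)^{-1})$, and the others remain independent and centered. The same bound therefore holds for $E[|\xi(Z_i)|\mid Z_i=t]$. Summing over $i$ gives
$$E\int_{\mathcal B_{2l}}|\xi|\,d\widehat\mu\le C(nh^d)^{-1/2}.$$
Finally, with $\widehat\kappa_0=0$,
$$|\widehat T^l\Delta(0)|\le|\Delta(0)|+\sup_u|\widehat\kappa_l(0,u)|\int_{\mathcal B_{2l}}|\Delta|\,d\widehat\mu=O_p((nh^d)^{-1/2}).\qquad\square$$

### Proof of Lemma 4

*Step 1: coordinates that preserve distance from the center.* We use the construction in the Morse lemma. Let $J$ be the Jacobian of $\varphi$, and put $A(z,w)=\int_0^1J(z+sw)\,ds$. Then $\varphi(z+w)-\varphi(z)=A(z,w)w$.

For small $z$, the map $w\mapsto\omega=(A^TA)^{1/2}w$ is a local diffeomorphism at $w=0$. Write $z+w=\chi_z(\omega)$. Then $\chi$ is smooth in $(z,\omega)$, and
$$|\varphi(\chi_z(\omega))-\varphi(z)|=|\omega|,\qquad \chi_z(0)=z,\qquad \chi_0(\omega)=\omega+O(|\omega|^2).$$
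Let $F(z,\omega)$ be the density of $X_1$ in the coordinate $\omega$. It is positive and as smooth as $f$.

*Step 2: a smooth formula for the smoother.* By regularity, the kernels of the maps $j_z^i$ form nested smooth vector bundles. So $\mathcal E$ has a basis $(e_{z,a})$, smooth in $z$, such that $e_{z,a}$ vanishes to order $\delta_a$ at $z$ and $e_{0,a}=e_a$. Define
$$\Psi(z,h,u)=\big(h^{-\delta_a}e_{z,a}(\chi_z(hu))\big)_a,\qquad |u|\le1.$$
By Taylor's formula with integral remainder, $\Psi$ is $C^\infty$ across $h=0$, and $\Psi(0,0,u)=P(u)$. Put
$$\Gamma(z,h)=\int\Psi\Psi^TF(z,hu)K(u)\,du,$$
$$\Lambda(z,h,u)=\Psi(z,h,0)^T\Gamma(z,h)^{-1}\Psi(z,h,u)F(z,hu).$$
Since $\Gamma(0,0)=F(0,0)G(0)$ is invertible, $\Lambda$ is $C^{j-r-1}$ for $(z,h)$ near $(0,0)$. Also $\Lambda(0,0,u)=R(u)$. For small $h>0$,
$$\bar S_hg(z)=\int\Lambda(z,h,u)\,g(\chi_z(hu))\,K(u)\,du.$$

The right side is defined for negative $h$ too. Let $\Sigma=\mathrm{diag}((-1)^{\delta_a})$. Then $\Psi(z,-h,-u)=\Sigma\Psi(z,h,u)$ and $\Gamma(z,-h)=\Sigma\Gamma(z,h)\Sigma$. Hence $\Lambda(z,-h,-u)=\Lambda(z,h,u)$, and the right side is even in $h$.

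*Step 3: the expansion.* Choose a right inverse of $j_z^r$ that is smooth in $z$. It gives $a_z\in\mathcal E$ with the same Taylor polynomial of degree $r$ at $z$ as $g$. Taylor's formula yields $(g-a_z)(\chi_z(hu))=h^{r+1}\varrho(z,h,u)$, where
$$\varrho(z,h,u)=\frac1{r!}\int_0^1(1-s)^r\,\partial_\lambda^{r+1}\big[(g-a_z)(\chi_z(\lambda u))\big]_{\lambda=sh}\,ds.$$
This function is $C^{j-r-1}$. As $\bar S_h$ reproduces $\mathcal E$,
$$\bar S_hg(z)-g(z)=h^{r+1}H(z,h),\qquad H(z,h)=\int\Lambda\varrho K\,du\in C^{j-r-1}.$$
Put $L_i=0$ for $i\le r$. For $r<i\le j$, define
$$L_ig(z)=\frac{\partial_h^{\,i-r-1}H(z,0)}{(i-r-1)!}.\tag{14}$$

Taylor expansion of $H$ in $h$ proves (2). Expression (14) is linear in the derivatives of $g$ at $z$ of order at most $i$, with $C^{j-i}$ coefficients. Evenness in $h$ gives $L_i=0$ for odd $i$. If $g=Q+o(|z|^i)$ with $Q$ homogeneous of degree $i$, then Step 2 gives $\bar S_hg(0)=h^i\int RQK+o(h^i)$. This proves (3), and completes (i).

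For (ii), the same construction makes $H(z,h,\eta)$ jointly $C^{j-r-1}$. By admissibility and (14), its $h$-derivatives of order below $q-r-1$ vanish at $h=0$. Taylor's formula with integral remainder gives $H=h^{q-r-1}\widetilde H$, where $\widetilde H$ is jointly $C^{j-q}$. By (14), $\widetilde H(z,0,\eta)=\{L_qg(\cdot,\eta)\}(z)$. □
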